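# Proportion of Nonzero Normal Means under Unknown Dependence: Flat Oracles and the Minimal Signal Strength for Uniform Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin (2008) showed that the proportion of nonzero means among $n$ independent normal variables can be estimated uniformly consistently when it is at least $n^{\gamma-1/2}$, the nonzero means have size at least $\log\log n/\sqrt{2\log n}$, and the mean vector lies in an $\ell^1$-ball. Existing extensions to general correlation need either more signals or much stronger signals.

We study the problem when the correlation matrix is unknown and only the sizes of its entries, in decreasing order, are bounded. For every such bound, every sparsity level and every relative accuracy, we determine the necessary and sufficient signal strength up to a universal constant factor. The result is non-asymptotic, and the answer is an explicit function of the entrywise norms of the bound.

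The optimal strength is attained by a Fourier estimator whose oracle is flat at the origin. In particular, the conclusion of Jin's theorem holds at its full sparsity range, without the $\ell^1$ constraint, under any polynomial decay of the correlations, however slow. We also give a necessary and sufficient condition on the correlations for consistency at all signal strengths of larger order than $1/\sqrt{\log n}$.

**Keywords:** Hermite rank, Long-range dependence, Minimax lower bound, Phase function, Uniform consistency.

## 1 Introduction

Suppose that we observe

$$X_j=\mu_j+z_j,\qquad j=1,\dots,n,\qquad (z_1,\dots,z_n)\sim N(0,\Sigma),\tag{1.1}$$

where both $\mu=(\mu_1,\dots,\mu_n)$ and the correlation matrix $\Sigma=(\sigma_{ij})$ are unknown. A coordinate with $\mu_j\ne0$ is called a signal. The quantity to be estimated is

$$\epsilon_n=\epsilon_n(\mu)=\frac1n\,\#\{j:\mu_j\neq0\}.$$

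### 1.1 Estimating the proportion under dependence: motivations

For $\Sigma=I$, Jin (2008) proposed the empirical phase function

$$\varphi_n(t)=\frac1n\sum_{j=1}^n[1-\kappa(X_j;t)],\qquad \kappa(x;t)=\int_{-1}^1\omega(\xi)e^{t^2\xi^2/2}\cos(t\xi x)\,d\xi,\tag{1.2}$$

where $\omega$ is a symmetric, bounded and continuous density. His main theorem (Theorem 2.4 in the manuscript of September 2007) states that, for $0<\gamma\le1/2$, the ratio $\varphi_n(\sqrt{2\gamma\log n})/\epsilon_n$ tends to 1 outside an event of algebraically small probability. The convergence is uniform over the vectors with $n^{-1}\sum_j|\mu_j|$ bounded and

$$\epsilon_n(\mu)\ge n^{\gamma-1/2},\qquad \min_{j:\mu_j\ne0}|\mu_j|\ge\frac{\log\log n}{\sqrt{2\log n}}.\tag{1.3}$$

Test statistics in genomics and imaging are often correlated, and their correlation matrix is rarely known (Efron, 2007). This raises two questions.

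1. How much dependence can be allowed before the conclusion of Jin's theorem is lost for every estimator?
2. Beyond that point, how strong must the signals be?

### 1.2 Ideas and a preliminary negative result

Very small correlations are enough to defeat (1.2).

**Proposition 1.1** *Fix $\omega$ as above, $0<\gamma<1/2$ and $0<\alpha<1/2-\gamma$. Let $\sigma_{ij}=n^{-\alpha}$ for $i\ne j$, and let $\mu$ have $\lceil n^{1/2+\gamma}\rceil$ nonzero entries. Then $|\varphi_n(\sqrt{2\gamma\log n})|/\epsilon_n\to\infty$ in probability.*

To see the cause, write $\psi(u)=E\kappa(u+z_1;t)$. Mehler's formula gives

$$\operatorname{Cov}(\kappa(X_i;t),\kappa(X_j;t))=\sum_{k\ge1}\frac{\psi^{(k)}(\mu_i)\,\psi^{(k)}(\mu_j)}{k!}\,\sigma_{ij}^k.\tag{1.4}$$

When $\omega$ is a density, $\psi''(0)\neq0$, so each pair of null coordinates contributes a term in $\sigma_{ij}^2$. A signed $\omega$ can make the first $2K-1$ derivatives of $\psi$ vanish at 0. The first surviving term is then in $\sigma_{ij}^{2K}$.

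The price is resolution: such a flat $\psi$ separates 0 from $u$ once $|u|$ is of order $K/t$, rather than $1/t$. Our main result is that, with the best choice of $K$ and $t$, this tradeoff is optimal among all estimators.

### 1.3 Content of this paper

Section 2 constructs the estimator, states the upper and lower bounds, and describes related work. Section 3 compares the results with those of Chen and of Jeng. Section 4 discusses their scope. All proofs are in Section 5.

## 2 Main results

An *envelope* is a symmetric $n\times n$ matrix $R=(\rho_{ij})$ with unit diagonal and entries in $[-1,1]$. Let $\rho_{(1)}\ge\dots\ge\rho_{(n^2)}$ be the absolute values of its entries, and define $\sigma_{(p)}$ in the same way. Put

$$\mathcal C(R)=\{\text{correlation matrices }\Sigma:\ \sigma_{(p)}\le\rho_{(p)}\text{ for all }p\}.$$

This class restricts neither the signs nor the positions of the correlations. For an integer $1\le s\le n$ and $a>0$, let

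$$\Theta_n(s,a)=\Big\{\mu\in\mathbb R^n:\ n\epsilon_n(\mu)\ge s,\ \min_{j:\mu_j\ne0}|\mu_j|\ge a\Big\}.$$

The minimax relative error is

$$\mathcal E_n(s,a,R)=\inf_{\hat\epsilon}\ \sup_{\mu\in\Theta_n(s,a),\ \Sigma\in\mathcal C(R)}E\left|\frac{\hat\epsilon}{\epsilon_n(\mu)}-1\right|.$$

### 2.1 A flat oracle equivalence

Let $\Psi(v)=2(1-\cos v)/v^2$, the Fourier transform of the triangle density on $[-1,1]$. For an integer $K\ge1$, define

$$H_K(w)=\sum_{j=K}^{2K-1}\binom{2K-1}{j}w^j(1-w)^{2K-1-j},\qquad \psi_K(u;t)=H_K\Big(\Psi\Big(\frac{tu}{2K}\Big)\Big).$$

Thus $H_K(w)$ is the probability of a majority of successes in $2K-1$ trials with success probability $w$.

**Lemma 2.1** *For $t>0$, the function $\psi=\psi_K(\cdot\,;t)$ has the following properties.*

*(a) $0\le\psi\le1$, and $|\psi^{(k)}(u)|\le t^k$ for all real $u$ and all $k$.*

*(b) $\psi(0)=1$, and $\psi^{(k)}(0)=0$ for $1\le k<2K$.*

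*(c) $|\psi^{(k)}(u)|\le20^{-K}t^k$ for $0\le k\le 2K$ and $|u|\ge44K/t$.*

It follows that $\epsilon_n(\mu)=\sup_{t>0}n^{-1}\sum_j[1-\psi_K(\mu_j;t)]$ for every $\mu$, since $\psi_K(u;t)\to0$ as $t\to\infty$ for $u\neq0$. This is an oracle equivalence in Jin's sense.

Expand $H_K(w)=\sum_{j=K}^{2K-1}c_jw^j$, and let $T$ be the triangle density on $[-1/(2K),1/(2K)]$. The signed function $\omega_K=\sum_jc_jT^{*j}$, built from convolution powers of $T$, is symmetric, continuous and supported in $[-1,1]$. It satisfies

$$\psi_K(u;t)=\int_{-1}^1\omega_K(\xi)\cos(t\xi u)\,d\xi.$$

Our estimator $\hat\epsilon_{K,t}$ is (1.2) with $\omega=\omega_K$. For this choice, $E\kappa(X_j;t)=\psi_K(\mu_j;t)$.

### 2.2 Uniformly consistent estimation

For positive integers $k,K,L$, define

$$b_k=\Big(\frac1{s^2}\sum_{i,j}|\rho_{ij}|^k\Big)^{1/k},\qquad v_K=\sup_{k\ge K}\sqrt{\frac{b_k}{k}},\qquad a_L^*=\min_{K\ge L}Kv_K.\tag{2.1}$$

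The minimum exists because $b_K\ge n^{-1/K}$, so that $Kv_K\to\infty$. Since $v_K$ is nonincreasing,

$$a_L^*\le a_{L+1}^*,\qquad a^*_{jL}\le j\,a_L^*\quad(j=1,2,\dots).\tag{2.2}$$

**Theorem 2.1** *If $0<t\le1/(5v_K)$ and $a\ge44K/t$, then for all $\mu\in\Theta_n(s,a)$ and $\Sigma\in\mathcal C(R)$,*

$$E\left(\hat\epsilon_{K,t}/\epsilon_n-1\right)^2\le e^{-2K}.$$

The same calculation extends Jin's theorem as follows.

**Corollary 2.1** *Fix $0<\gamma\le1/2$ and a positive integer $k_0$. Take $t=\sqrt{\gamma\log n}/5$ and $K=\lfloor\sqrt\gamma\,(\log\log n)/312\rfloor$. There is $c=c(\gamma,k_0)>0$ such that, for all large $n$,*

$$P\left(\left|\hat\epsilon_{K,t}/\epsilon_n-1\right|>20^{-K}+n^{-c}\right)\le n^{-c}$$

*for every $\mu$ satisfying (1.3) and every $\Sigma$ with $\sum_{i,j}|\sigma_{ij}|^{k_0}\le n^{1+\gamma}$.*

The estimator does not depend on $k_0$. The condition on $\Sigma$ holds with any $k_0>1/\alpha$ if the off-diagonal entries satisfy $|\sigma_{ij}|\le C|i-j|^{-\alpha}$, or $|\sigma_{ij}|\le n^{-\alpha}$, for some $\alpha>0$. In particular, it covers the setting of Proposition 1.1.

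### 2.3 The minimal signal strength

The following is the main theorem of the paper.

**Theorem 2.2** *There is a universal constant $c>0$ such that, for all integers $n\ge2$, $1\le s\le n/2$ and $L\ge1$, and every envelope $R$,*

$$a\ge220\,a_L^*\quad\Longrightarrow\quad\mathcal E_n(s,a,R)\le e^{-L},$$

$$a\le c\,a_L^*\quad\Longrightarrow\quad\mathcal E_n(s,a,R)\ge c\,e^{-L}.$$

Thus $a_L^*$ is, up to a universal factor, the signal strength needed for a relative error of order $e^{-L}$. One consequence is an exact description of the envelopes that preserve the scale $1/\sqrt{\log n}$ of Jin's theorem.

**Corollary 2.2** *For any sequence of envelopes $R_n$ and integers $1\le s_n\le n/2$, the following are equivalent.*

*(i) $\mathcal E_n(s_n,a_n,R_n)\to0$ whenever $a_n\sqrt{\log n}\to\infty$.*

*(ii) For some fixed positive integer $K$ and some $c>0$,*

$$\sum_{i,j}\big(|\rho_{ij}|\log n\big)^K\,n^{c|\rho_{ij}|}=O(s_n^2).\tag{2.3}$$

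We give two examples, which are verified in Section 5.6. Write $\log_+=\max(\log,0)$.

**Example A** (Few correlated pairs). Suppose that $R$ has $p$ entries equal to 1 and the rest equal to 0. Then, with universal constants,

$$a_L^*\asymp\frac{L}{\sqrt{L+\log_+(s^2/p)}}+\sqrt{\log_+(p/s^2)}.$$

Independence is the case $p=n$. Completely arbitrary correlation is the case $p=n^2$.

**Example B** (Uniformly small correlations). Suppose we know only that $|\sigma_{ij}|\le\rho$ for $i\ne j$, where $0<\rho\le1$. Let $s=\lceil n^{1-\beta}\rceil$ with $0<\beta<1/2$, and let $L\le\log n$. Then, with constants depending on $\beta$,

$$a_L^*\asymp\frac{L}{\sqrt{\log n}}+\frac{\sqrt{\log n}}{\log(e/\rho)}.$$

For fixed $L$, the required strength rises from $1/\sqrt{\log n}$ to $\sqrt{\log n}$ as $\rho$ goes from polynomially small to constant. For $\gamma<1/2$, uniform consistency over the class (1.3) is therefore possible when $\rho\le n^{-C/\log\log n}$ and impossible when $\rho\ge n^{-c/\log\log n}$. Here $c,C>0$ depend only on $\gamma$.

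### 2.4 Related work on estimating the proportion

For independent data, Cai, Jin and Low (2007) treated very sparse two-point mixtures, and Cai and Jin (2010) obtained minimax rates for smooth mixing densities. Carpentier and Verzelen (2019) found the minimax separation distances for testing sparsity, using rapidly decaying Fourier kernels and moment matching. The case $p=n$ of Example A reflects their rates, and we do not claim that case as new.

For dependent data, Jin and Cai (2007) studied Fourier estimators of the null parameters under mixing and short-range dependence. Chen and Doerge (2012) and Bai and Jeng (2025) make use of a known covariance matrix. The results closest to ours are those of Chen (2014) and Jeng (2023), discussed in Section 3.

Several of our tools come from elsewhere.

- The form (1.2) of the estimator is Jin's.
- Hermite expansions of correlated $z$-values appear in Efron (2010) and Azriel and Schwartzman (2015). That a high Hermite rank suppresses dependence goes back to Taqqu (1975) and Breuer and Major (1983). Condition (2.3) resembles the sums in Berman's (1964) comparison argument.
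- The polynomial $H_K$ is a maximally flat filter of Herrmann (1971).
- Lower bounds by moment matching are due to Lepski, Nemirovski and Spokoiny (1999). See also Cai and Low (2011) and Wu and Yang (2019).
- Wang, Yang and Tsybakov (2024) use block correlation to reduce the effective sample size in lower bounds for other functionals.

Our lower bound adds a second, weaker level of correlation. Common factors scatter some null coordinates around the origin, and their positions supply the interpolation nodes needed to hide a signal. These nodes are random and the prior may not depend on them. We handle this by randomizing the mixture weights.

## 3 Comparison to the results of Chen and of Jeng

Chen (2014, Theorem 2) assumes that $n^{-2}\sum_{i,j}|\sigma_{ij}|=O(n^{-\delta})$. He proves consistency of Jin's estimator for signals of larger order than $1/\sqrt{\log n}$, provided that $\epsilon_n\ge n^{-\beta}$ for some $\beta<\delta/2$. These assumptions imply (2.3) with $K=1$ and $c<\delta-2\beta$, so Corollary 2.2 covers his range.

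The converse fails. If the correlations decay like $|i-j|^{-\alpha}$ with $\alpha<1$, his condition is $\beta<\alpha/2$, whereas (2.3) holds for every $\beta<1/2$. Proposition 1.1 shows that the full range cannot in general be reached by a sharper analysis of the original estimator.

Jeng (2023) allows arbitrary correlation, measured by its mean absolute value, and gives sufficient conditions for consistency when the signal strength tends to infinity. For equicorrelation $n^{-\alpha}$ and $\epsilon_n=n^{-\beta}$ with $\alpha<2\beta<1$, her conditions ask for a strength of order $\sqrt{\log n}$. By Example B, any strength of larger order than $1/\sqrt{\log n}$ is enough. Her estimators have a different advantage: they are lower confidence bounds without any assumption on the signals.

Both of these results give sufficient conditions for particular estimators. The second half of Theorem 2.2 applies to every estimator.

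## 4 Discussion

### 4.1 Generalization

The proofs of Theorem 2.1 and Corollary 2.1 use only that each pair $(z_i,z_j)$ is bivariate normal. Theorem 2.1 also uses the envelope only through the inequalities $\sum|\sigma_{ij}|^k\le\sum|\rho_{ij}|^k$. Hence Theorem 2.2 remains true for the larger class defined by these inequalities. It also remains true for the subclass of $\mathcal C(R)$ with nonnegative entries, since the lower bound uses only such matrices.

### 4.2 Concluding remarks

The two constants in Theorem 2.2 are far apart, and we have not tried to optimize them. The lower bound concerns an unknown $\Sigma$ in $\mathcal C(R)$; a known or more structured $\Sigma$ can make the problem easier. Finally, the optimal $K$ and $t$ depend on $s$ and $R$. Corollary 2.1 gives one choice that works for many envelopes, but we leave open whether full adaptation is possible.

## 5 Proofs

### 5.1 Proof of Proposition 1.1

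Put $\rho=n^{-\alpha}$, $t=\sqrt{2\gamma\log n}$ and $\delta=\rho t^2$. Then $\delta\to0$ and $\delta/\epsilon_n\to\infty$. Write $z_j=\sqrt\rho\,W+\sqrt{1-\rho}\,e_j$ with independent standard normal variables. We have

$$E[\kappa(X_j;t)\mid W]=\int\omega(\xi)e^{\delta\xi^2/2}\cos\big(t\xi\mu_j+\sqrt\delta\,\xi W\big)\,d\xi .$$

This is bounded in absolute value by $e^{\delta/2}$. For $\mu_j=0$ it equals $1+\frac\delta2(1-W^2)\int\xi^2\omega+O_P(\delta^2)$. Since $|\kappa|\le n^\gamma$, the conditional variance of $\varphi_n(t)$ is at most $n^{2\gamma-1}\le\epsilon_n^2$. Therefore

$$\varphi_n(t)=\frac\delta2(W^2-1)\int\xi^2\omega(\xi)\,d\xi+o_P(\delta),$$

and the claim follows. $\square$

### 5.2 Proof of Lemma 2.1

On the real line $0\le\Psi\le1$, so $0\le\psi\le1$. The function $\psi$ is entire of exponential type at most $t$. Bernstein's inequality says that a bounded function $f$ of this type satisfies $\sup_{\mathbb R}|f'|\le t\sup_{\mathbb R}|f|$. Iterating it gives (a).

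Since $1-H_K(w)=H_K(1-w)$ and $1-\Psi(v)=O(v^2)$, we have $1-\psi(u)=O(u^{2K})$. This is (b).

For (c), let $\zeta\in\mathbb C$ satisfy $|\zeta-u|=2K/t$, and put $v=t\zeta/(2K)$. Then $|v|\ge21$ and $|\operatorname{Im}v|\le1$, so

$$|\Psi(v)|\le2(1+\cosh1)/441<0.012.$$

It follows that $|\psi(\zeta)|\le(4\cdot0.012\cdot1.012)^K\le20^{-K}$. Cauchy's estimate gives $|\psi^{(k)}(u)|\le k!\,(t/2K)^k20^{-K}$, and $k!\le(2K)^k$ for $k\le2K$. $\square$

### 5.3 Proofs of Theorem 2.1 and Corollary 2.1

The function $\kappa$ and each of its derivatives are bounded. With $\mathrm{He}_k$ the Hermite polynomials, Gaussian integration by parts gives $E[\kappa(u+z_1;t)\mathrm{He}_k(z_1)]=\psi^{(k)}(u)$. Together with $E[\mathrm{He}_k(z_i)\mathrm{He}_l(z_j)]=1_{\{k=l\}}k!\,\sigma_{ij}^k$, this proves (1.4).

Let $S=n\epsilon_n\ge s$. Then

$$\frac{\hat\epsilon_{K,t}}{\epsilon_n}-1=-\frac1S\sum_{\mu_j\ne0}\psi(\mu_j)-T_0-T_1,$$

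where $T_0$ and $T_1$ are the sums of $[\kappa(X_j;t)-\psi(\mu_j)]/S$ over the nulls and over the signals. By Lemma 2.1(c), the first term has absolute value at most $20^{-K}$. Put

$$V=\sum_{k\ge2K}\frac{t^{2k}}{k!}\,\frac1{S^2}\sum_{i,j}|\sigma_{ij}|^k,\qquad A_k=\frac1{S^2}\sum_{\mu_i\ne0,\ \mu_j\ne0}|\sigma_{ij}|^k .$$

By (1.4) and Lemma 2.1,

$$ET_0^2\le V,\qquad ET_1^2\le V+20^{-2K}\sum_{k=1}^{2K-1}\frac{t^{2k}A_k}{k!}.\tag{5.1}$$

Each $A_k$ is an average over $S^2$ pairs, so $A_k^{1/k}$ is nondecreasing in $k$.

In Theorem 2.1 we have $t^2b_k\le k/25$ for $k\ge K$. Hence

$$V\le\sum_{k\ge2K}(e/25)^k\le\tfrac98\,9^{-2K}.$$

For $k\le2K$ we have $A_k\le b_{2K}^k$, so the last sum in (5.1) is at most $\exp(t^2b_{2K})\le e^{2K/25}$. By Minkowski's inequality, the root mean squared error is at most

$$20^{-K}+2\sqrt{9/8}\;9^{-K}+(e^{1/25}/20)^K\le e^{-K}.$$

This proves Theorem 2.1.

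In Corollary 2.1, condition (1.3) gives $|\mu_j|\ge44K/t$ for every signal. It also gives $S^{-2}\sum_{i,j}|\sigma_{ij}|^k\le n^{-\gamma}$ for $k\ge k_0$. For large $n$ we have $2K\ge k_0$, and so $V\le n^{-\gamma}e^{t^2}=n^{-24\gamma/25}$.

Moreover, $A_k\le n^{-\gamma k/k_0}$ for $k\le k_0$. The last sum in (5.1) is thus at most $\exp(t^2n^{-\gamma/k_0})-1+n^{-24\gamma/25}$. Both variances are algebraically small, and Chebyshev's inequality completes the proof. $\square$

### 5.4 Proof of Theorem 2.2

For the upper bound, apply Theorem 2.1 with the minimizing $K$ in (2.1) and $t=1/(5v_K)$.

The lower bound uses three lemmas. The first reduces the envelope to two of its entries. For a positive integer $K$, put

$$F(K)=\max_{1\le p\le n^2}\frac{\rho_{(p)}K^2}{K+\log_+(s^2/p)},\qquad G(K)=\max_{s^2\le p\le n^2}\rho_{(p)}K\Big(\frac p{s^2}\Big)^{1/K}.$$

Note that $F(K)\le K$, that $F(2K)\le4F(K)$, and that $F(K)\to\infty$ as $K\to\infty$.

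**Lemma 5.1** *For $K\ge L$, we have $(a_L^*)^2\le8\max\{F(K),G(K)\}$.*

*Proof.* Let $A=\max\{F(K),G(K)\}$ and $k\ge2K$. The definition of $G$ gives

$$\sum_{p>s^2}\rho_{(p)}^k\le(A/K)^k\sum_{p>s^2}(s^2/p)^2\le s^2(A/K)^k.$$

The definition of $F$ gives

$$\sum_{p\le s^2}\rho_{(p)}^k\le s^2\Big(\frac A{K^2}\Big)^k\int_0^1\Big(K+\log\frac1y\Big)^kdy\le s^2\Big(\frac{A(K+k)}{K^2}\Big)^k,$$

by Minkowski's inequality and $\int_0^1\log^k(1/y)\,dy=k!$. Thus $b_k\le A(2K+k)/K^2\le2Ak/K^2$, and so $(2Kv_{2K})^2\le8A$. $\square$

The second lemma is an interpolation formula whose outer weights are small.

**Lemma 5.2** *Let $M\ge1$, $K=6M$ and $D\ge K$ be integers, and let $0<w\le Kh/96$. Let $y_0,y_1,\dots,y_K\in[-w,w]$, where $y_1,\dots,y_K$ are at mutual distance at least $\Delta>0$. There are real numbers $\alpha_l,\beta_m$ such that*

$$g(y_0)=\sum_{l=1}^K\alpha_lg(y_l)+\sum_{M<|m|\le D}\beta_mg(mh)$$

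*for all polynomials $g$ of degree at most $2D$, and*

$$\sum_l|\alpha_l|\le\Big(\frac{11w}{K\Delta}\Big)^{K-1},\qquad\sum_mm^2|\beta_m|\le\frac12.$$

*Proof.* Rescale so that $h=1$ and $w\le M/16$, and assume $y_1<\dots<y_K$. Use Lagrange interpolation at the $K+2(D-M)>2D$ nodes. With

$$P(y)=\prod_{l=1}^K(y-y_l),\qquad B(y)=\prod_{j=M+1}^D\Big(1-\frac{y^2}{j^2}\Big),$$

the weights are

$$\alpha_l=\frac{B(y_0)}{B(y_l)}\prod_{1\le j\le K,\ j\ne l}\frac{y_0-y_j}{y_l-y_j},\qquad\beta_m=\frac{P(y_0)B(y_0)}{P(m)B'(m)(y_0-m)}.$$

On $[-w,w]$ we have $e^{-M/128}\le e^{-2w^2/M}\le B\le1$. Using $(K-1)!\ge(K/e)^{K-1}$, we obtain

$$\sum_l|\alpha_l|\le e^{M/128}\sum_{l=1}^K\frac{(2w/\Delta)^{K-1}}{(l-1)!\,(K-l)!}\le e^{M/128}\Big(\frac{4ew}{K\Delta}\Big)^{K-1}\le\Big(\frac{11w}{K\Delta}\Big)^{K-1}.$$

The product formula for the sine gives $\prod_{j\ge1,\,j\ne|m|}|1-m^2/j^2|=1/2$. The factors with $j>D$ are less than 1. Those with $j\le M$ have product at most $(e|m|/M)^{2M}$. Hence

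$$|B'(m)|\ge|m|^{-1}(e|m|/M)^{-2M}.$$

Also $|P(y_0)/P(m)|\le(M/(4|m|))^{6M}$ and $|y_0-m|\ge|m|/2$. Therefore

$$|\beta_m|\le2\,(e^2/4^6)^M(M/|m|)^{4M}\le2\cdot500^{-M}M^4m^{-4}\le m^{-4}/250,$$

which gives the last claim. $\square$

**Choice of scales.** Let $\Gamma=2\cdot10^7$, and define $c_1>0$ by $32\Gamma c_1^2=e^{-40}$. We shall prove that, for a universal positive integer $C_1$,

$$a\le c_1a_L^*\quad\Longrightarrow\quad\mathcal E_n(s,a,R)\ge e^{-C_1L}.\tag{5.2}$$

This suffices. Indeed, with $L'=\lceil L/C_1\rceil$, (2.2) gives $a_L^*\le C_1a_{L'}^*$. So $a\le(c_1/C_1)a_L^*$ implies $\mathcal E_n\ge e^{-C_1L'}\ge e^{-C_1}e^{-L}$.

Assume from now on that $a\le c_1a_L^*$. Let $K=6M$ be the first of $6L,12L,24L,\dots$ for which $F(K)\ge\Gamma a^2$. Since $\rho_{(p)}=1$ for $p\le n$ and $\rho_{(p)}$ is nonincreasing, the maximum in $F(K)$ is attained at some $p_0$ with $n\le p_0\le\max(n,s^2)$. Put

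$$r_0=\rho_{(p_0)},\qquad x=\log_+(s^2/p_0),\qquad D=\lceil4(K+x)\rceil,\qquad h=\tfrac1{10}\sqrt{r_0/D}.$$

As $D\le5(K+x)$, we have $(Kh)^2\ge F(K)/500$. Consequently,

$$Kh\ge200a,\qquad |mh|\ge a\ \text{ for }|m|>M,\qquad a^2\le K.\tag{5.3}$$

**A prior on $(\mu,\Sigma)$.** The construction has parameters $\tau>0$, $r_1\in[0,r_0/2]$ and an integer $1\le q\le n-s$. It also has a finite set of *labels*. Label $i$ carries a mean $u_i$, a factor index $f(i)$ and a weight $\lambda_i>0$, where either $u_i=0$ or $|u_i|\ge a$. Write $\Lambda=\sum_{u_i\ne0}\lambda_i$.

Give the first $s$ coordinates mean $a$ and independent noise. From the other coordinates, form

$$N=\lfloor(n-s)/q\rfloor\ge n/(4q)$$

groups of size $q$. Leftover coordinates get mean 0 and independent noise.

Draw independent $U_i$, uniform on $[1,2]$. Given $U=(U_i)$, each group independently receives label $i$ with probability $\pi_i=100\tau\lambda_iU_i/N$, and otherwise stays unlabelled. For a coordinate $j$ in group $g$, set $X_j=Y_g+\sqrt{1-r_0}\,e_j$, where

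$$Y_g=\begin{cases}u_i+\sqrt{r_1}\,W_{f(i)}+\sqrt{r_0-r_1}\,\xi_g,&\text{if $g$ has label }i,\\ \sqrt{r_0}\,\xi_g,&\text{if $g$ is unlabelled.}\end{cases}$$

All the $W_f,\xi_g,e_j$ are independent standard normal variables, independent of $U$ and of the labels.

Given the labels, $X$ follows (1.1) with $\mu\in\Theta_n(s,a)$. The correlation is $r_0$ within a group, $r_1$ between labelled groups with a common factor index, and 0 otherwise.

**Lemma 5.3** *Suppose that the following conditions hold.*

*(H1) $\Lambda\ge1$, $\ \tau\ge10^6\Lambda$, $\ 200\tau\sum_i\lambda_i\le N/2$ and $\ \tau^2/N\le e^{6K+x}$.*

*(H2) For every $U$, we have $P(\Sigma\in\mathcal C(R)\mid U)\ge19/20$.*

*(H3) For all $W=(W_f)$ in a set of probability at least $1/2$, there is a real vector $\nu=(\nu_i)$ with*

$$\sum_i\frac{|\nu_i|}{\lambda_i}\le3,\qquad\Big|\sum_{u_i\ne0}\nu_i\Big|\ge\frac12,$$

*such that $\zeta_k=\sum_i\nu_i(u_i+\sqrt{r_1}W_{f(i)})^k$ vanishes for $0\le k\le2D$ and satisfies $|\zeta_k|\le50^K(2Dh)^k$ for $k>2D$.*

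*Then $\mathcal E_n(s,a,R)\ge10^{-5}\big/\big(\Lambda+s/(q\tau)\big)$.*

*Proof.* Fix an estimator, and let $\ell(W,U)$ be the conditional expectation of $|\hat\epsilon/\epsilon_n-1|\,1_{\{\Sigma\in\mathcal C(R)\}}$ given $(W,U)$. Conditioning on the labels shows that the maximal risk is at least $E\ell(W,U)$.

Fix $W$ and $\nu$ as in (H3), and set $U_i'=U_i+\nu_i/(100\lambda_i)$. The set $Q$ of those $U$ for which both $U$ and $U'$ lie in the cube has volume at least $0.97$. Since translation preserves volume,

$$\int\ell(W,U)\,dU\ge\frac12\int_Q[\ell(W,U)+\ell(W,U')]\,dU.\tag{5.4}$$

Fix $U\in Q$. We first compare the laws of $X$ given $(W,U)$ and given $(W,U')$. Under each, the $Y_g$ are independent and identically distributed, and $X$ is obtained from them by the same randomization.

Passing from $U$ to $U'$ changes $\pi_i$ by $\tau\nu_i/N$. The probability of being unlabelled does not change, because $\zeta_0=0$, and it is at least $1/2$ by (H1). Let $\phi_r$ be the $N(0,r)$ density, with $r=r_0-r_1\ge r_0/2$. The density of $Y_g$ is then at least $\phi_{r_0}/2\ge\phi_r/(2\sqrt2)$. Also,

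$$\int\frac{\phi_r(y-u)\phi_r(y-u')}{\phi_r(y)}\,dy=e^{uu'/r}.$$

Since $(2Dh)^2/r\le0.08D$, the chi-square divergence for one $Y_g$ satisfies

$$\chi^2\le2\sqrt2\,\frac{\tau^2}{N^2}\sum_{k>2D}\frac{\zeta_k^2}{r^kk!}\le2\sqrt2\,\frac{\tau^2}{N^2}\,2500^K\sum_{k>2D}(0.04e)^k\le2\sqrt2\,\frac{\tau^2}{N^2}\,e^{8K-4D}.$$

By Pinsker's inequality, the squared total variation distance between the two laws of $X$ is at most

$$N\chi^2/2\le\sqrt2\,e^{14K+x-4D}\le1/16.$$

We next compare the proportions. Let $Z$ be the number of groups with a nonzero mean, so that $n\epsilon_n=s+qZ$, and put $\hat Z=(n\hat\epsilon-s)/q$. Given $(W,U)$, the variable $Z$ is binomial with mean $\bar Z(U)\le200\tau\Lambda$. By (H3), $|\bar Z(U)-\bar Z(U')|\ge\tau/2$. The total variation bound therefore gives

$$P_{W,U}\big(|\hat Z-\bar Z(U)|\ge\tau/4\big)+P_{W,U'}\big(|\hat Z-\bar Z(U')|\ge\tau/4\big)\ge3/4.$$

Under either law, $Z$ differs from its mean by more than $\tau/8$ with probability at most $12800\Lambda/\tau\le1/20$. The event $\Sigma\notin\mathcal C(R)$ also has probability at most $1/20$. After removing these events, the two probabilities still sum to at least $1/2$. On what remains, $|\hat Z-Z|\ge\tau/8$ and $Z\le201\tau\Lambda$. Hence

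$$\ell(W,U)+\ell(W,U')\ge\frac12\cdot\frac{q\tau/8}{s+201q\tau\Lambda}.$$

Insert this in (5.4) and integrate over $W$. $\square$

We now prove (5.2) in three cases.

**Case 1: $K=6L$.**

Suppose first that $n<e^{14K}$. Take $\Sigma=I$, and compare two vectors with $s$ and $s+1$ entries equal to $a$ that differ in one coordinate. Any test between them has error probabilities summing to at least $2\Phi(-a/2)$, where $\Phi$ is the standard normal distribution function. By (5.3),

$$\mathcal E_n\ge\frac{\Phi(-a/2)}{2(s+1)}\ge\tfrac12e^{-14K}\,\Phi(-\sqrt K/2),$$

which gives (5.2).

Now suppose that $n\ge e^{14K}$. Take

$$r_1=0,\qquad q=\lceil e^{-14K}p_0/n\rceil,\qquad\tau=\max\{e^{7K},\ e^{-6K}s/q\}.$$

Then $q\le p_0/n$ and $q\le2ne^{-14K}$, so $N\ge e^{13K}$. The factor indices play no role here. Use the following labels:

- one with mean 0 and weight 1;
- for $1\le l\le K$, one with mean $y_l=a(1+l/K)$ and weight $22^K$;
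- for $M<|m|\le D$, one with mean $mh$ and weight $m^{-2}$.

The weights sum to at most $K22^K+5\le e^{4K}$. Since $K\ge6$, we get $\tau\ge10^6\Lambda$ and $400\tau\sum_i\lambda_i\le\tau e^{5K}\le N$. Also $\tau^2/N\le\max\{e^K,4e^{2K}s^2/p_0\}$. Thus (H1) holds.

The matrix $\Sigma$ has at most $nq\le p_0$ nonzero entries, and those off the diagonal equal $\rho_{(p_0)}$. Thus (H2) holds.

For (H3), apply Lemma 5.2 with $y_0=0$, $w=2a$ and $\Delta=a/K$, as (5.3) permits. Let $\nu$ equal $1$, $-\alpha_l$ and $-\beta_m$ on the three kinds of labels. Then $\sum_l|\alpha_l|\le22^{K-1}$, so $\sum_i|\nu_i|/\lambda_i\le3$ and $\sum_i|\nu_i|\le50^K$. The moments up to order $2D$ vanish, and in particular $\sum_{u_i\ne0}\nu_i=-1$. All the means lie in $[-Dh,Dh]$, which bounds the higher moments.

Lemma 5.3 gives $\mathcal E_n\ge10^{-5}/(e^{4K}+e^{6K})$, and hence (5.2).

**Preparation for $K>6L$.**

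By the minimality of $K$, we have $F(K)\le4F(K/2)<4\Gamma a^2$. Since $(a_L^*)^2\ge32\Gamma e^{40}a^2$, Lemma 5.1 forces $G(K)\ge4\Gamma e^{40}a^2$. Let $p_1\ge s^2$ attain the maximum in $G(K)$, and put

$$r_1=\frac{\rho_{(p_1)}}{16\Gamma},\qquad\eta=2\sqrt{r_1K}.$$

Then $\eta^2\le F(K)/(4\Gamma)$ and $\eta^2(p_1/s^2)^{1/K}=G(K)/(4\Gamma)$. It follows that

$$0<\eta\le a,\qquad\sqrt{p_1}\ge s\,e^{20K}(a/\eta)^K.\tag{5.5}$$

**Case 2: $K>6L$ and $p_1<2n$.**

By (5.5), $s^2/n\le2e^{-40K}$. Take $\Sigma=I$ and give the first $s$ coordinates mean $a$. From the rest, form $s$ blocks of size $J=\lfloor(n-s)/s\rfloor\ge n/(4s)$.

Under the first hypothesis there are no further signals. Under the second, each block contains one mean equal to $a$, at an independent uniform position. The chi-square divergence is

$$\Big(1+\frac{e^{a^2}-1}{J}\Big)^s-1\le\exp(4s^2e^K/n)-1\le\exp(8e^{-39K})-1.$$

So the total variation distance is less than $1/4$. The numbers of signals are $s$ and $2s$, and therefore $\mathcal E_n\ge3/32$.

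**Case 3: $K>6L$ and $p_1\ge2n$.**

By (5.5), $p_1\ge2\max(n,s^2)\ge2p_0$, so $r_1\le r_0/2$. Take

$$q=\lfloor p_0/n\rfloor,\qquad\tau=10^7s/q,\qquad d=\lceil e^{2K}\rceil.$$

Note that $p_0/(2n)\le q\le s$. Use the following labels:

- one with mean $a$, factor index 0 and weight 1;
- for $M<|m|\le D$, one with mean $mh$, factor index 0 and weight $m^{-2}$;
- for $1\le i\le d$, one with mean 0, factor index $i$ and weight $(44a/\eta)^K$.

*Condition (H1).* We have $1\le\Lambda\le5$ and $\tau\ge10^7$. Since $K\ge6$, we also have $\sum_i\lambda_i\le e^{6K}(a/\eta)^K$ and $2\cdot10^9\le e^{4K}$. By (5.5),

$$200\,q\tau\sum_i\lambda_i\le s\,e^{10K}(a/\eta)^K\le e^{-10K}\sqrt{p_1}.\tag{5.6}$$

The right side is at most $qN/2$, because $\sqrt{p_1}\le n\le4qN$. Finally, $\tau^2/N\le8\cdot10^{14}s^2/p_0\le e^{6K+x}$.

*Condition (H2).* The left side of (5.6) bounds the expected number of coordinates in labelled groups. By Markov's inequality, this number is at most $\sqrt{p_1}/2$ with probability at least $19/20$.

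At most $nq\le p_0$ entries of $\Sigma$ lie on the diagonal or within a group, and those off the diagonal equal $\rho_{(p_0)}$. On the event just described, there are at most $p_1/4$ other nonzero entries, each equal to $r_1\le\rho_{(p_1)}$. As $p_0+p_1/4\le p_1$, we get $\Sigma\in\mathcal C(R)$.

*Condition (H3).* Consider the intervals

$$I_l=\Big[\frac{2l-1}{2\sqrt K},\ \frac{2l}{2\sqrt K}\Big],\qquad1\le l\le K.$$

Each has standard normal probability at least $e^{-K/2}/(2\sqrt{2\pi K})\ge e^{-K}$. Hence, with probability at least $1-1/K-K\exp(-e^K)\ge1/2$, we have $|W_0|\le\sqrt K$ and each $I_l$ contains some $W_{i_l}$ with $1\le i_l\le d$.

On this event, the points $y_l=\sqrt{r_1}(W_{i_l}-W_0)$ lie in $[-\eta,\eta]$ and are at mutual distance at least $\eta/(4K)$. Apply Lemma 5.2 with $y_0=w=a$ and $\Delta=\eta/(4K)$. It gives $\sum_l|\alpha_l|\le(44a/\eta)^K$.

Let $\nu$ equal 1 on the label with mean $a$, $-\beta_m$ on the label with mean $mh$, $-\alpha_l$ on the null label $i_l$, and 0 elsewhere. Then $\sum_i|\nu_i|/\lambda_i\le3$ and

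$$\sum_{u_i\ne0}\nu_i=1-\sum_m\beta_m\ge\tfrac12.$$

The points that enter $\zeta_k$ are $a$, $mh$ and $y_l$, all translated by $\sqrt{r_1}W_0$. Hence $\zeta_k=0$ for $k\le2D$. For $k>2D\ge K$, use $\sqrt{r_1}|W_{i_l}|\le\eta/2$ and $\sqrt{r_1}|W_0|\le\eta/2\le a\le Dh$ to get

$$|\zeta_k|\le(44a/\eta)^K(\eta/2)^k+\tfrac32(2Dh)^k\le22^Ka^k+\tfrac32(2Dh)^k\le50^K(2Dh)^k.$$

Lemma 5.3 now gives $\mathcal E_n\ge10^{-6}$. This completes the proof of (5.2) and of the theorem. $\square$

### 5.5 Proof of Corollary 2.2

We first show that (i) is equivalent to $a_1^*=O(1/\sqrt{\log n})$. If this bound holds, then (2.2) and Theorem 2.2 give $\limsup\mathcal E_n\le e^{-L}$ for every $L$. If it fails, then $a_1^*\sqrt{\log n}\to\infty$ along a subsequence. Taking $a_n=ca_1^*$ on that subsequence, with $c$ from Theorem 2.2, contradicts (i).

Next, the choice $k=K+\lceil\log n\rceil$ gives $b_k\ge n^{-1/k}\ge1/e$, and so

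$$Kv_K\ge\frac K{\sqrt{e(K+\lceil\log n\rceil)}}.$$

Thus $a_1^*=O(1/\sqrt{\log n})$ forces the minimizing $K$ to stay bounded. Consequently, (i) holds if and only if there are fixed $K$ and $C$ with

$$b_k\log n\le Ck\qquad\text{for all }k\ge K\text{ and all }n.\tag{5.7}$$

The left side of (2.3) equals

$$s_n^2\sum_{j\ge0}\frac{c^j}{j!}\,(b_{K+j}\log n)^{K+j}.$$

Under (5.7), this series is bounded in $n$ whenever $c<1/(eC)$. Conversely, if the series is bounded, then $(b_k\log n)^k\le C'c^{-(k-K)}(k-K)!$ for all $k\ge K$, which gives (5.7). $\square$

### 5.6 Verification of the examples

In Example A, $b_k=e^{-y/k}$ with $y=\log(s^2/p)$. If $y\ge0$, then $(Kv_K)^2\asymp K^2/(K+y)$, which increases in $K$. If $y<0$, then $(Kv_K)^2=Ke^{|y|/K}$, whose minimum over $K\ge L$ is of order $L+|y|$.

In Example B, $b_k\asymp n^{-(1-2\beta)/k}+\rho n^{2\beta/k}$, and hence

$$Kv_K\asymp\frac K{\sqrt{K+\log n}}+\sqrt{K\rho}\;n^{\beta/K}.$$

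Put $\theta=\log(e/\rho)\ge1$. For the upper bound, take $K=\max\{L,\lceil4(\log n)/\theta\rceil\}$. The second term is then $O(\sqrt K\,e^{-3\theta/8})=O(\sqrt{K/\theta})$, so both terms are $O(K/\sqrt{\log n})$.

For the lower bound, the first term is always at least of order $L/\sqrt{\log n}$. If $K\ge\beta(\log n)/\theta$, it is also at least of order $\sqrt{\log n}/\theta$. Otherwise $y=\beta(\log n)/K>\theta$, and the second term is at least $\sqrt{\beta\log n}\;e^{y/2}/\sqrt y\ge\sqrt{\beta\log n}$. $\square$
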